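# A Phase Transition in Universal Compression of High Dimensional Gaussian Vectors with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $n$ *i.i.d.* Gaussian vectors in $\mathbb R^k$, with $k/n\to\gamma$, whose unknown covariance has eigenvalues in $[1,\kappa]$. We determine, up to constant factors, how much longer a universal code must be than the best code that is told all $k$ eigenvalues. This cost has a phase transition at $\kappa_c=1+\sqrt\gamma$. It is $\Theta(\log^2 n)$ when $1<\kappa<\kappa_c$, and of order $(\kappa-\kappa_c)^{3/2}\sqrt n$ for bounded $\kappa>\kappa_c$. The upper bounds hold for every individual sequence, and the lower bounds hold even on average. Consequently, one code is minimax, up to this cost, for all rotation invariant classes of such covariances at once. The proof shows that the diffusion of singular values squeezes all initial spectra into a set of small metric entropy.**

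## I. Introduction

This paper asks what a compressor must pay to adapt to the eigenvalues of a large covariance matrix. A compressor is a probability density $q$ on the data, and $-\log q$ is its codelength.

Santhanam and Bakshi [1] studied $n$ Gaussian vectors of dimension $k=\Theta(n)$, with known covariance and a mean in a ball. They showed that James-Stein shrinkage [2] yields redundancy of the optimal order. They also observed that this estimator need not be told how large the mean is. The norm is the only feature of the mean that rotations preserve, and learning it costs no more than one parameter.

For an unknown covariance, rotations preserve $k$ features, the eigenvalues. Counting parameters [3] suggests that they cost $\frac k2\log n$. We show that they cost only $\Theta(\log^2n)$ or $\Theta(\sqrt n)$, according to whether the permitted condition number is below or above $1+\sqrt\gamma$. This is the Baik-Ben Arous-Péché threshold [4], [5], at which one large population eigenvalue begins to produce an outlying sample eigenvalue.

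Eigenvalue shrinkage is known to match the best rotation equivariant estimator to leading order [6], [7], [8]. Barbier and Macris [9] argue that in related matrix models the eigenvalues do not affect the mutual information at its leading order $n^2$. Our subject is the first order at which they do matter.

The closest analog in compression replaces rotations by permutations of an alphabet. It is the redundancy of patterns, which has order $n^{1/3}$ [10], [11]. The separation of redundancy into eigenvector and eigenvalue parts also appears in quantum compression [12].

We borrow two main ideas. One is to drive two copies of Dyson's diffusion by the same noise [13]. The other comes from fluid mechanics, where a dissipative flow is determined by finitely many modes [14]. We apply them to all spectra simultaneously and count the bits that survive.

Section II states the results. Section III proves the upper bounds and Section IV the lower bounds.

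## II. Problem Setup and Main Results

Let $X\in\mathbb R^{k\times n}$ have *i.i.d.* columns $\mathcal N(0,\Sigma)$, with joint density $p_\Sigma$, where
$$\Sigma\in\mathcal S_\kappa=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}.$$
Write $R_n(\Sigma,q)=D(p_\Sigma\|q)$, $R_n(A,q)=\sup_{\Sigma\in A}R_n(\Sigma,q)$ and $R_n(A)=\inf_qR_n(A,q)$. Logarithms are natural. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We put $d=\min(k,n)$, and $s(X)\in\mathbb R^d$ lists the singular values of $X$ in decreasing order.

### A. The cost of the spectrum

A compressor that knows the eigenvalues faces the class $[\Sigma]=\{U\Sigma U^T:U\text{ orthogonal}\}$. Let $\bar p_\Sigma=\int p_{U\Sigma U^T}\,dU$, where $dU$ is Haar measure. For every $q$,
$$\int R_n(U\Sigma U^T,q)\,dU=D(p_\Sigma\|\bar p_\Sigma)+D(\bar p_\Sigma\|q).\tag{1}$$
The integrand is constant when $q$ is rotation invariant. Hence $\bar p_\Sigma$ is the minimax compressor for $[\Sigma]$. The cost of not knowing the eigenvalues is
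$$\Gamma_n=\inf_q\sup_{\Sigma\in\mathcal S_\kappa}\big\{R_n(\Sigma,q)-R_n([\Sigma])\big\}=\inf_q\sup_{\Sigma\in\mathcal S_\kappa}D(\bar p_\Sigma\|q).$$
The second equality follows from (1), since symmetrizing $q$ cannot increase $D(\bar p_\Sigma\|q)$. By the redundancy-capacity theorem, $\Gamma_n$ is also the capacity of the channel from population eigenvalues to sample eigenvalues.

The corresponding cost for individual sequences is [15]
$$\hat\Gamma_n=\inf_q\sup_{\Sigma,X}\log\frac{\bar p_\Sigma(X)}{q(X)}=\log\int\sup_{\Sigma\in\mathcal S_\kappa}\bar p_\Sigma(X)\,dX\ \ge\ \Gamma_n .$$
It is attained by $q_n^*\propto\sup_\Sigma\bar p_\Sigma$.

### B. The phase transition

**Theorem 1:** Let $k/n\to\gamma\in(0,\infty)$ and $\kappa_c=1+\sqrt\gamma$.

(a) If $1<\kappa<\kappa_c$, then $\Gamma_n$ and $\hat\Gamma_n$ are both $\Theta(\log^2n)$.

(b) For each $\bar\kappa>\kappa_c$ there are $c,C>0$, depending only on $\gamma$ and $\bar\kappa$, such that for all $\kappa\in[\kappa_c,\bar\kappa]$,
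$$c(\kappa-\kappa_c)^{3/2}\le\liminf_{n\to\infty}\frac{\Gamma_n}{\sqrt n}\le\limsup_{n\to\infty}\frac{\hat\Gamma_n}{\sqrt n}\le C(\kappa-\kappa_c)^{3/2}.\qquad\square$$

Since $q_n^*$ is rotation invariant, (1) gives the theorem the following operational meaning.

**Corollary 1:** For every rotation invariant class $A\subset\mathcal S_\kappa$, every rotation invariant compressor $q$ and every $\Sigma\in\mathcal S_\kappa$,
$$R_n(A,q_n^*)\le R_n(A)+\hat\Gamma_n,\qquad R_n(\Sigma,q_n^*)\le R_n(\Sigma,q)+\hat\Gamma_n .$$
No compressor has either property with a margin smaller than $\Gamma_n$. □

The second inequality covers every compressor that plugs in an eigenvalue shrinkage estimate, even one tuned with the true eigenvalues. Section III-E shows that an unknown mean and an unknown horizon add only $O(\log n)$.

Discarding a sample cannot increase $\Gamma_n$ or $\hat\Gamma_n$. Changing $n$ by one if necessary, we therefore assume $k\ne n$. We use Gaussian concentration and the standard bounds on extreme singular values of Gaussian matrices [16] without further comment.

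## III. Compressors that adapt to the spectrum

We bound $\hat\Gamma_n$ in three steps.

- We generate the singular values for all $\Sigma$ from the same noise, which reduces the problem to covering a random subset of $\mathbb R^d$.
- We cover this set using only the length of the interval that the singular values occupy. This gives $O(\sqrt n)$ for every fixed $\kappa$.
- We show that regions densely filled with singular values cost almost nothing, and we locate the other regions.

Constants in Sections III-A and III-B are absolute.

### A. Coupling all spectra

Let $B_t$ be a $k\times n$ matrix of independent Brownian motions, and let $X_0$ have distinct positive singular values. Then $x(t)=s(X_0+B_t)$ keeps distinct positive coordinates, and by [17] it solves
$$dx_i=d\beta_i+\Big(\frac{|n-k|}{2x_i}+\Phi_i(x)\Big)dt,\qquad\Phi_i(x)=\sum_{l\ne i}\frac{x_i}{x_i^2-x_l^2},\tag{2}$$
where $\beta$ is a standard Brownian motion. The drift is smooth on this region, so the solution is strong and unique.

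For positive, strictly decreasing vectors $x,y$ and $v=x-y$,
$$\Phi_i(x)-\Phi_i(y)=-\frac12\sum_{l\ne i}\Big[\frac{v_i-v_l}{(x_i-x_l)(y_i-y_l)}+\frac{v_i+v_l}{(x_i+x_l)(y_i+y_l)}\Big].$$
Therefore
$$2\langle v,\Phi(x)-\Phi(y)\rangle\le-\mathcal E(x,y),\qquad\mathcal E(x,y)=\sum_{i<l}\frac{(v_i-v_l)^2}{(x_i-x_l)(y_i-y_l)}.\tag{3}$$
If $x,y$ solve (2) with the same $\beta$, it follows that $\frac d{dt}\|v\|^2\le-\mathcal E(x,y)$. Inspecting a coordinate where $|v_i|$ is largest shows that $\|v\|_\infty$ is also nonincreasing.

Fix $\varepsilon\in(0,\frac14]$ and a standard Gaussian $k\times n$ matrix $G$. Let $\mathcal F\ni I$ be a finite set of diagonal matrices in $\mathcal S_\kappa$ with sorted entries. For each $\Sigma\in\mathcal F$, solve (2) from
$$x^\Sigma(0)=\varepsilon^{-1/2}s\big((\Sigma-2\varepsilon I)^{1/2}G\big),$$
using one common $\beta$ independent of $G$. Then $\sqrt\varepsilon\,x^\Sigma(t)$ has the law of $s(X)$ under the covariance $\Sigma_t=\Sigma-(2-t)\varepsilon I$. With $\phi$ the standard normal density, put
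$$T=\{x^\Sigma(1):\Sigma\in\mathcal F\},\qquad W(T)=\int_{\mathbb R^d}\max_{y\in T}\phi(z-y)\,dz .$$

**Lemma 2:** $\exp\hat\Gamma_n\le\sup_{\mathcal F}\mathbb E\,W(T)$.

**Proof** The density $\bar p_\Sigma$ is that of $\sqrt\varepsilon\,(U\operatorname{diag}(x^\Sigma(1))V^T+Z)$. Here $U,V$ are Haar, $Z$ is standard Gaussian, and $U,V,Z,G,\beta$ are independent. Condition on $(U,V,G,\beta)$ and bound the maximum of expectations by the expectation of the maximum. Since $y\mapsto U\operatorname{diag}(y)V^T$ is a linear isometry into the Frobenius norm, we get $\int\max_{\mathcal F}\bar p_\Sigma\le\mathbb EW(T)$. Finally $\bar p_\Sigma(X)$ is continuous in the spectrum, so we may let $\mathcal F$ increase to a dense set of spectra. □

The functional $W$ is subadditive (see [18] for its role in coding). If $T$ has diameter $r$ and $y_0\in T$, Gaussian concentration gives
$$W(T)\le\mathbb E\exp\max_{y\in T}\langle y-y_0,Z\rangle\le\exp\Big(\mathbb E\max_{y\in T}\langle y-y_0,Z\rangle+\frac{r^2}2\Big).\tag{4}$$

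By the $\ell_\infty$ contraction, all coordinates of all our solutions stay in $[0,L]$ for $t\le1$, where
$$L=\sqrt{k+n}+\sqrt{\kappa/\varepsilon}\,\|G\|+\max_{t\le1}x_1^I(t).$$
This is stochastically at most $\sqrt{k+n}+2\sqrt{\kappa/\varepsilon}\,\|G\|+\max_{t\le1}\|B_t\|$. Hence, for all $\lambda>0$,
$$\log\mathbb Ee^{\lambda L}\le C\big(\lambda\sqrt{\kappa(k+n)/\varepsilon}+\lambda^2\kappa/\varepsilon\big).\tag{5}$$

### B. Covering the solutions

Two solutions that remain far apart must have had small energy $\mathcal E$ most of the time. It therefore suffices to cover sets of small energy.

**Lemma 3:** Let $\mathcal T$ be a finite family of solutions with common noise, of diameter at most $r$ at time $t$. Let $\tau>0$ and $\Lambda=2/\tau$. Suppose that for all $y\in\mathcal T$ and $t'\in[t,t+\tau]$, the set
$$\{x(t'):x\in\mathcal T,\ \mathcal E(x(t'),y(t'))\le\Lambda r^2\}$$
is covered by $e^b$ balls of radius $r/8$. Then $\mathcal T$ splits into at most $2e^b$ families, each of diameter at most $r/2$ from time $t+\tau$ on.

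**Proof** Take a maximal subfamily $\mathcal N$ whose pairwise distances exceed $r/4$ at time $t+\tau$. It suffices to show that $|\mathcal N|\le2e^b$. By contraction, these distances also exceed $r/4$ at earlier times.

Fix $y\in\mathcal N$. For each $x\in\mathcal N$ we have $\int_t^{t+\tau}\mathcal E(x,y)\le r^2$, so $\mathcal E(x,y)\le\Lambda r^2$ on at least half of the interval. At some time, therefore, at least half of $\mathcal N$ lies in the displayed set. Each covering ball contains at most one of these points. □

Call a set $P$ of indices a *block*. Let $V_P=\sum_{i\in P}(v_i-\bar v_P)^2$, where $\bar v_P$ is the mean of $v=x-y$ on $P$. Let $\operatorname{osc}_Px$ be the difference between the largest and smallest coordinates of $x$ in $P$. Since $\sum_{i<l\in P}(v_i-v_l)^2=|P|V_P$, disjoint blocks satisfy
$$\mathcal E(x,y)\ge\sum_{P:|P|>1}\frac{|P|\,V_P}{\operatorname{osc}_Px\cdot\operatorname{osc}_Py}.\tag{6}$$

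**Lemma 4:** Fix a strictly decreasing vector $y$ of any dimension. Let $\mathcal K$ be a set of strictly decreasing vectors $x$ with $\|x-y\|\le r$ and $\mathcal E(x,y)\le\Lambda r^2$.

(i) Suppose one partition into $J$ blocks satisfies $|P|\ge10^4\Lambda\operatorname{osc}_Px\cdot\operatorname{osc}_Py$ for all its blocks and all $x\in\mathcal K$. Then $300^J$ balls of radius $r/50$ cover $\mathcal K$.

(ii) Suppose all coordinates of $y$ and of all $x\in\mathcal K$ lie in one interval of length $L\ge1$. Then $e^b$ balls of radius $r/50$ cover $\mathcal K$, where
$$b\le C\big(1+L^{4/3}(\Lambda/r^2)^{1/3}\big)\log(2+\Lambda+r^2/L).$$

**Proof** (i) By (6), $v$ is within $r/100$ of its projection on the vectors that are constant on blocks. That projection lies in a $J$-dimensional ball of radius $r$, which $300^J$ balls of radius $r/100$ cover.

(ii) Let $\eta=\min\{L,\ c_0(r^2/(\Lambda L))^{1/3}\}$ for a small constant $c_0$. Cover the interval by $J=\lceil L/\eta\rceil$ consecutive cells of length $\eta$. Label each index $i$ by the cells containing $y_i$ and $x_i$. Both vectors are monotone, so the labels divide the indices into at most $2J$ runs.

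Within each $y$-cell, merge the runs whose $x$-cell is the same or adjacent into one *central* block. Each other run is a block of its own. Indices in noncentral blocks have $|v_i|\ge\eta$, so there are at most $E=\lfloor r^2/\eta^2\rfloor$ of them.

Every block has $\operatorname{osc}_Py\le\eta$ and $\operatorname{osc}_Px\le3\eta$, and so $V_P\le4\eta^2|P|$. By (6) and Cauchy-Schwarz,
$$\Lambda r^2\ge\sum_P\frac{V_P^2}{12\eta^4}\ge\frac{(\sum_PV_P)^2}{24J\eta^4}.$$
Since $J\eta^4\Lambda\le2c_0^3r^2$, we get $\sum_PV_P\le(r/100)^2$ for small $c_0$. As in (i), $300^{2J}$ balls suffice for each partition that arises.

It remains to count partitions. Given $y$, a partition is determined by recording, for each block in order, whether it opens a new $y$-cell, whether it is central, and its size if it is not central. The number of partitions is thus at most
$$2J\,4^{2J}\binom{E+2J}{2J}\le\exp\big(CJ\log(2+E/J)\big).$$
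Substituting $J\le2L/\eta$ and $E/J\le r^2/(\eta L)$ gives the claim. □

We now iterate. Choose $L_0\in[1,L]$, and for $j\in\mathbb Z$ put
$$r_j=2^{-j}\sqrt{L_0},\qquad\tau_j=\tfrac13(1+|j|)^{-2},\qquad\Lambda_j=2/\tau_j .$$
Then $\sum_j\tau_j<1$. The initial diameter is at most $\sqrt d\,L$. Starting from $j=-\lceil\log_2(\sqrt d\,L)\rceil$, we apply Lemma 3 to every current family on consecutive time intervals of lengths $\tau_j$.

Suppose that at stage $j$ the covering bound of Lemma 4(ii) is available with a length $L_j\in[L_0,L]$. The choice $L_j=L$ is always available. Each family then splits into at most $e^{b_j}$ parts, where
$$b_j\le C(1+|j|)^2\big(1+L_0A_j2^{2j/3}\big),\qquad A_j=(L_j/L_0)^{4/3}.$$

The stages $j<0$ produce at most $\exp\sum_{j<0}b_j$ families of diameter at most $r_0$. Within one of them, pick a representative of every later family and chain along the representatives. This bounds the expected maximum in (4) by
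$$\sum_{j\ge0}r_j\sqrt{2(b_0+\dots+b_j)}\le3\sum_{j\ge0}r_j\sqrt{b_j}.$$
Subadditivity and (4) give
$$\log W(T)\le C\log^3(2dL)+CL_0\sum_{j\in\mathbb Z}2^{-|j|/2}A_j .\tag{7}$$
Taking $L_0=L$, we always have
$$\log W(T)\le CL.\tag{8}$$
Lemma 2 and (5), with $\varepsilon=\frac14$, now yield a nonasymptotic bound.

**Proposition 1:** For all $k,n$ and $\kappa\ge1$, $\ \hat\Gamma_n\le C\big(\sqrt{\kappa(k+n)}+\kappa\big)$. □

### C. Where the singular values are dense

In this subsection $\gamma$ stands for $k/n$, and constants are locally uniform in $\gamma$. Let $\Sigma$ have eigenvalue distribution $\nu$. The Marchenko-Pastur approximation to the spectrum of $X^TX/n$ has Stieltjes transform $-1/w$, where $w$ is the solution in the upper half plane of [19]
$$z=f(w)=w+\gamma\int\frac{\ell w}{w-\ell}\,d\nu(\ell).$$
Let $F$ be the distribution function of $\sqrt z$ under this law, conditioned on $z>0$. Let $\rho$ be its density, $Q$ its quantile function, and $[s_-,s_+]$ the convex hull of its support.

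**Lemma 5:** Let $\nu$ be any probability measure on $[1,\kappa']$. The constants below do not depend on $\nu$.

(a) If $\kappa'\le1+\sqrt\gamma-c_1$ with $c_1>0$, then $Q'(u)\le C\min(u,1-u)^{-1/3}$ on $(0,1)$, where $C$ depends on $c_1$.

(b) If $\kappa'=1+\sqrt\gamma+\delta$ with $\delta>0$ small, then $\rho\ge c\delta^4$ on $[s_-,s_+]$ outside three intervals of length at most $C\delta^2$. Two of these intervals contain $s_-$ and $s_+$ respectively.

**Proof** Put $d\tilde\nu=\gamma\ell^2d\nu$, so that $f(w)=w+\text{const}+\int d\tilde\nu/(w-\ell)$. For real $u$, let $h(u)$ be the least $h\ge0$ such that
$$\int\frac{d\tilde\nu(\ell)}{(u-\ell)^2+h^2}\le1.\tag{9}$$
Biane [20] shows that $h$ is continuous, and that $f$ maps the closed region above its graph homeomorphically onto the closed upper half plane. Real values of $z$ therefore correspond to $w=u+ih(u)$. Let $[u_-,u_+]$ be the closed convex hull of $\{h>0\}$. On this interval $|w|\le C$. We record three facts.

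First, for two points on the graph,
$$\frac{z_2-z_1}{w_2-w_1}=1-A,\qquad A=\int\frac{d\tilde\nu(\ell)}{(w_1-\ell)(w_2-\ell)}.\tag{10}$$
By (9), $|A|\le1$, so $\operatorname{Re}\frac1{1-A}\ge\frac12$. Hence $z$ is an increasing, 2-Lipschitz function of $u$.

Second, where $h>0$ there is equality in (9). The imaginary part of $z/w=f(w)/w$ then gives $z/|w|^2\in[1/\kappa',1]$. The density in $z$ is $h/(\pi|w|^2)$, so
$$\rho(\sqrt z)\asymp h/|w|.\tag{11}$$

Third, for $u\in[1,\kappa']$, (9) implies
$$h(u)^2\ge\gamma-\max(u-1,\ 1-u/\kappa')^2,\tag{12}$$
because the maximum bounds $|u-\ell|/\ell$. Where $h>0$, implicit differentiation gives $(h^2)'=-2(u-\bar\ell)$ for some $\bar\ell=\bar\ell(u)\in[1,\kappa']$. Consequently
$$h(u)^2\ge(u_+-\kappa')(u_+-u)\quad\text{for }\kappa'\le u\le u_+.\tag{13}$$
Likewise $h(u)^2\ge(1-u_-)(u-u_-)$ for $u_-\le u\le1$.

(a) By (12), $h^2\ge c$ on $[1,\kappa']$. Since $|(h^2)'|\le C$, both $u_+-\kappa'$ and $1-u_-$ are bounded below. Let $u_e$ be the endpoint $u_\pm$ nearer to $u$, and let $t=|u-u_e|$. Then $h^2\asymp t$ by (13), and so $|w|^2\asymp u_e^2+t$. The mass between this point and the corresponding edge is at most
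$$C\int_0^t\frac{\sqrt{t'}}{u_e^2+t'}\,dt'\le\frac{Ct^{3/2}}{u_e^2+t}\le C\Big(\frac t{u_e^2+t}\Big)^{3/2}.$$
By (11), this says that $\min(F,1-F)\le C\rho^3$, which is the claim.

(b) By (11), it suffices to locate the $u\in[u_-,u_+]$ with $h(u)\le\delta^4$. For small $\delta$ we have $1-1/\kappa'\le\sqrt\gamma-c$. So by (12) and (13), such a point is within $\delta^4$ of $u_\pm$ or within $\delta$ of $1+\sqrt\gamma$. In the first case $z$ is within $2\delta^4$ of $s_\pm^2$, so $\sqrt z$ is within $2\delta^2$ of $s_\pm$.

Take two points $w_1,w_2$ of the second kind. The function $\gamma\ell^2/|w_j-\ell|^2$ is at least $1-C\delta$ on $[1,\kappa']$, and at least 2 for $\ell>\ell_0=1+\sqrt\gamma/2$. Its $\nu$-integral is at most 1. Thus $\nu(\ell>\ell_0)\le C\delta$. It follows that $\{\ell\le\ell_0\}$ contributes $1-O(\delta)$ to (9), and $\{\ell>\ell_0\}$ contributes $O(\delta)$.

By Cauchy-Schwarz, $\{\ell>\ell_0\}$ also contributes $O(\delta)$ to $A$. On $\{\ell\le\ell_0\}$, the integrand of $A$ is $(1+O(\delta))|w_1-\ell|^{-2}$. Hence $|1-A|\le C\delta$, and (10) gives $|z_2-z_1|\le C\delta^2$. Both $z_j$ exceed the value of $z$ at $u=1$, which is at least $1/\kappa'$. The same bound therefore holds for their square roots. □

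Let $\zeta=\log^{-4}n$. Call a vector in $\mathbb R^d$ *typical* for $\Sigma$ if its coordinates lie in $[s_--\zeta,s_++\zeta]$, and its empirical distribution function $\hat F$ satisfies, for all $s$,
$$F(s-\zeta)-\zeta\le\hat F(s)\le F(s+\zeta)+\zeta .$$

**Lemma 6:** Fix $\kappa$ and $\varepsilon$. For large $n$ and every $\mathcal F$, the following holds with probability at least $1-\exp(-n^{3/4})$. We have $L\le C_\varepsilon\sqrt n$, and $\sqrt{\varepsilon/n}\,x^\Sigma(t)$ is typical for $\Sigma_t$ for all $\Sigma\in\mathcal F$ and $t\le1$.

**Proof** Fix a covariance with spectrum in $[\frac12,\kappa]$, and let $H=n^{-1/2}\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. We use Theorem 2.1 and Corollary 2.9 of [21]. Here $\|\mathbb EH^2\|=O(1)$, and the covariance matrix of the entries of $H$ has norm $O(1/n)$. The free model $H_{\rm free}$ has the symmetrized law $F$, together with an atom of mass $|n-k|/(n+k)$ at zero. The two results state that:

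- with probability tending to one, every eigenvalue of $H$ is within $O(n^{-1/4}\log^{3/4}n)$ of the spectrum of $H_{\rm free}$;
- for smooth $\chi$, the expected normalized trace of $\chi(H)$ differs from that of $\chi(H_{\rm free})$ by $O(n^{-1}\|\chi\|_{W^{6,1}})$.

Apply the second statement to indicators smoothed at scale $n^{-1/10}$, whose norms are $O(\sqrt n)$. With Gaussian concentration, this gives the condition on $\hat F$ for $s(X)/\sqrt n$ with tolerance $O(n^{-1/10})$, with probability tending to one.

The first statement gives the support condition with the same tolerance, provided no singular value is near the atom at zero when $s_->n^{-1/10}$. In that case $|1-\sqrt\gamma|\ge s_-/\sqrt\kappa$, by comparison with the covariance $\kappa I$. So the smallest singular value of $X/\sqrt n$ is at least $cn^{-1/10}$ with probability tending to one, as required.

Each coordinate of $s(X)$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian matrix. Hence $\mathbb Es(X)/\sqrt n$ is also typical with tolerance $O(n^{-1/10})$. It thus suffices to show that $\|x^\Sigma(t)-\mathbb Ex^\Sigma(t)\|_\infty\le\zeta\sqrt n/2$ for all $\Sigma$ and $t$.

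For one $\Sigma$, concentration and a time grid of mesh $1/n$ give half this bound, with failure probability $\exp(-cn\zeta^2)$. Now round the entries of $(\Sigma-2\varepsilon I)^{1/2}$ to a grid of mesh $n^{-1/4}$. There are $\exp O(n^{1/4}\log n)$ sorted grid matrices. We add them to $\mathcal F$ and take a union bound over them. By the $\ell_\infty$ contraction, rounding moves a solution by at most $\varepsilon^{-1/2}n^{-1/4}\|G\|$ at all times. This is $o(\zeta\sqrt n)$ in expectation, and also whenever $L\le C_\varepsilon\sqrt n$. By (5), the latter event fails with probability at most $e^{-n}$. □

### D. Upper bounds in Theorem 1

By (5), (8) and Cauchy-Schwarz, the complement of the event in Lemma 6 contributes $o(1)$ to $\mathbb EW(T)$. We therefore bound $W(T)$ on that event. Up to a scalar factor in $[\frac12,1]$, every $\Sigma_t$ has spectrum in $[1,\kappa']$, where $\kappa'=(\kappa-2\varepsilon)/(1-2\varepsilon)$.

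**Proof for (a)** Choose $\varepsilon$ so small that $\kappa'<\kappa_c$. By Lemma 5(a), $Q$ is Hölder continuous with exponent $2/3$. The $i$th smallest coordinate of a typical vector is therefore within $C\zeta^{2/3}$ of $Q(i/d)$.

Let $J\asymp\log n$. Cut the indices at the fractions $j^3/(2J^3)$ and $1-j^3/(2J^3)$, for $j\le J$. The $j$th block from either end has at least $cnj^2/J^3$ indices. By Lemma 5(a) and $\zeta^{2/3}=o(J^{-2})$, every solution has oscillation at most $C\sqrt n\,j/J^2$ on this block. Thus, for all solutions $x,y$ and all times,
$$|P|\ge cJ\operatorname{osc}_Px\cdot\operatorname{osc}_Py .$$

Apply Lemma 3 in $S=\lceil\log_2(dL)\rceil=O(\log n)$ stages of length $1/S$. If $J$ is a large enough multiple of $S$, Lemma 4(i) applies at every stage. We obtain $\exp O(SJ)$ families of diameter at most $d^{-1/2}$. Each has $W\le e^{3/2}$ by (4). Hence $\log W(T)=O(\log^2n)$. □

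**Proof for (b)** Put $\delta=\kappa-\kappa_c$. Proposition 1 handles $\delta$ bounded away from zero. The case $\delta=0$ follows from the others by monotonicity in $\kappa$. So let $\delta>0$ be small, and take
$$\varepsilon=\delta,\qquad L_0=C_2\delta^2\sqrt{n/\varepsilon}=C_2\delta^{3/2}\sqrt n,$$
with $C_2$ large and independent of $\delta$. The ratio $L/L_0$ is bounded in terms of $\delta$. We can therefore choose $j_0=j_0(\delta)$ such that the stages $|j|>j_0$, run with $L_j=L$, contribute at most 1 to the sum in (7).

Consider a stage with $|j|\le j_0$, and a reference solution $y$ at some time in that stage. Rescale by $\sqrt{\varepsilon/n}$ and tile the line by cells of a small fixed length $\theta\le\delta^2$. Since $\kappa'\le\kappa_c+C\delta$, Lemma 5(b) applies with $C\delta$ in place of $\delta$. Call a cell *dense* if it lies in $[s_-,s_+]$ and misses the three intervals.

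By typicality, a dense cell contains at least $c\delta^4\theta n$ coordinates of $y$. All coordinates outside dense cells lie within $\theta+\zeta$ of the three intervals. Moreover $r_j=O(n^{1/4})$. So after rescaling, every $x$ in the family of $y$ differs from $y$ by $o(1)$ in each coordinate.

Return to the original scale. The indices in a dense cell form a block with
$$\frac{|P|}{\operatorname{osc}_Px\cdot\operatorname{osc}_Py}\ge\frac{c\delta^4\varepsilon}\theta .$$
For small $\theta$, this exceeds $10^4\Lambda_j$ for all $|j|\le j_0$. Lemma 4(i) covers these coordinates with a number of balls that does not depend on $n$.

The remaining indices form three groups. In each group, the coordinates of $x$ and $y$ lie in a fixed interval of length $L_0$. Restricting to a group decreases both $\|x-y\|$ and $\mathcal E$, so Lemma 4(ii) applies to it with length $L_0$. The product of the four coverings has radius at most $r_j/25$.

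We may thus take $A_j=1$ for $|j|\le j_0$ in (7), at the price of an absolute factor and an additive term independent of $n$. This gives $\log W(T)\le C\delta^{3/2}\sqrt n+o(\sqrt n)$. □

### E. Unknown mean and horizon-free schemes

Suppose that the columns also have a mean of norm $r\le\sqrt R$, as in [1]. A natural compressor that knows $r$ and the eigenvalues is $\bar p_{r,\Sigma}(X)=\mathbb E\,\bar p_\Sigma(X-ru\mathbf 1^T)$, with $u$ uniform on the unit sphere.

**Proposition 2:**
$$\hat\Gamma_n\le\log\int\sup_{r\le\sqrt R,\ \Sigma\in\mathcal S_\kappa}\bar p_{r,\Sigma}\le\hat\Gamma_n+\log(2+\sqrt{nR})+\tfrac18 .$$

**Proof** The first inequality follows by taking $r=0$. Since $\Sigma\succeq I$, the density $\bar p_\Sigma$ is a location mixture of standard Gaussians. Hence $r\mapsto\log\bar p_\Sigma(X-ru\mathbf 1^T)+nr^2/2$ is convex. It follows that $\bar p_\Sigma(X-ru\mathbf 1^T)$ is at most $e^{1/8}$ times its sum over a grid of values of $r$ with mesh $n^{-1/2}$. Take the supremum over $\Sigma$, average over $u$ and integrate. □

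At $\kappa=1$ we have $\hat\Gamma_n=0$. What remains is the cost of one parameter, which is the James-Stein situation.

To remove the dependence on the horizon, follow [1]. Extend each $q_n^*$ to infinite sequences, and mix the extensions with weights $1/(n(n+1))$. The resulting sequential compressor loses at most $2\log(n+1)$ more at each length $n$, so it attains both upper bounds of Theorem 1.

## IV. Lower bounds on the redundancy

We use the standard bound stated in [1, Lemma 6]. If each of $M$ disjoint events has probability at least $\frac12$ under some $\bar p_\Sigma$, then
$$\Gamma_n\ge\tfrac12\log M-1.\tag{14}$$
Our events depend only on $s(X)$, so their probabilities may be computed under $p_\Sigma$.

### A. Moments carry $\log^2n$ nats

Let $\kappa>1$ and $J=\lfloor c_3\log n\rfloor$, with $c_3$ small. Give $\Sigma$ the eigenvalues $t_1,\dots,t_J$, each with multiplicity $\lfloor k/J\rfloor$, and set the others to 1. Let $t$ range over the box
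$$\frac{2j-1}{2J}\le\frac{t_j-1}{\kappa-1}\le\frac{2j}{2J},\qquad 1\le j\le J .$$
As in spectrum estimation [22], we work with moments. Put $\pi_j=k^{-1}\operatorname{tr}\Sigma^j$ and $\hat\pi_j=k^{-1}\operatorname{tr}(XX^T/n)^j$.

The map $t\mapsto(\pi_1,\dots,\pi_J)$ is injective. Its Jacobian is
$$\big(\lfloor k/J\rfloor/k\big)^JJ!\prod_{i<j}|t_i-t_j|\ge e^{-CJ^2},$$
because $\sum_{i<j}\log\frac J{j-i}\le J^2$.

By Wick's formula, $\mathbb E\hat\pi_j$ equals $a_j\pi_j$ plus a polynomial in $\pi_1,\dots,\pi_{j-1}$. All coefficients are nonnegative and do not depend on $\Sigma$. The pairing within each factor $XX^T$ shows that $a_j\ge1$. The map from $\pi$ to $\mathbb E\hat\pi$ is therefore triangular and injective, and it does not decrease volume.

The attainable vectors $\mathbb E\hat\pi\in\mathbb R^J$ thus fill a volume of at least $e^{-CJ^2}$. They include $M\ge e^{-CJ^2}(\sqrt n/2)^J$ points whose pairwise $\ell_\infty$ distances exceed $n^{-1/2}$.

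The Gaussian Poincaré inequality gives
$$\operatorname{Var}\hat\pi_j\le\frac{4\kappa j^2}{kn}\,\mathbb E\|XX^T/n\|^{2j-1}\le\frac{C^j}{n^2}.$$
For small $c_3$, it follows that $\|\hat\pi-\mathbb E\hat\pi\|_\infty\le n^{-1/2}/2$ with probability tending to one. These $M$ events are disjoint, and (14) yields
$$\Gamma_n\ge\tfrac J4\log n-CJ^2\ge c\log^2n .$$
This completes the proof of Theorem 1(a). □

### B. Outliers carry $(\kappa-\kappa_c)^{3/2}\sqrt n$ nats

Let $\delta=\kappa-\kappa_c>0$. We store one bit in each of many outlying eigenvalues. For a large constant $K\ge1$, put
$$\Delta=\frac K{\sqrt{\delta n}},\qquad m=\Big\lfloor\frac\delta{4\Delta}\Big\rfloor=\Big\lfloor\frac{\delta^{3/2}\sqrt n}{4K}\Big\rfloor .$$
For $\omega\in\{0,1\}^m$, let $\ell_i=\kappa-(2i-\omega_i)\Delta$ for $i\le m$, and $\ell_i=1$ for $i>m$. Take $\Sigma=\operatorname{diag}(\ell_i)$. Below, $c$ and $C$ depend only on $\gamma$ and $\bar\kappa$, while $n$ is large depending also on $\delta$ and $K$.

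Let row $i$ of $X_t$ be zero until time $1-\ell_i$, and an independent Brownian motion afterwards. Then $X_1\sim p_\Sigma$. We compare the leading singular values $x(t)$ with a deterministic path $y(t)$, and write $v=x-y$.

The identity $\sum_i\big(\sum_{l\ne i}(z_i-z_l)^{-1}\big)^2=\sum_{i\ne l}(z_i-z_l)^{-2}$ shows that a vector $y$ with at most $m$ coordinates satisfies
$$\|\Phi(y)\|^2\le\frac{Cm\,y_1^2}{\min_i(y_i^2-y_{i+1}^2)^2}.\tag{15}$$

*Step 1: times $t\le0$.* Let $j(t)\le m$ be the number of rows that have started. Between starting times, their singular values solve (2) with $k$ replaced by $j(t)$. Put
$$y_i(t)^2=\int_{1-\ell_i}^t(n-j(t'))\,dt' .$$
Then $y_i'=(n-j)/(2y_i)$ and $y_i^2-y_{i+1}^2\ge n\Delta/2$. By (15), $\|\Phi(y)\|^2\le Cm$. Itô's formula and (3) give
$$d\|v\|^2\le(\|v\|^2+Cm)\,dt+2\langle v,d\beta\rangle .$$
New coordinates of both $x$ and $y$ start at zero, so $\|v\|$ is continuous. Gronwall's inequality gives $\mathbb E\|v(0)\|^2\le Cm$. Also $y_i(0)=a_i+O(m/\sqrt n)$, where $a_i=\sqrt{n(\ell_i-1)}$. Hence
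$$\mathbb E\|x(0)-a\|^2\le Cm.\tag{16}$$

*Step 2: the force exerted by the bulk.* For $t\ge0$ we have $X_t=X_0+B_t$, where $X_0$ has rank $m$. The top $m$ singular values have drift $\Phi_i(x)+b_t(x_i)$, where $\Phi$ now involves only these $m$ coordinates and
$$b_t(u)=\frac{|n-k|}{2u}+\sum_{l>m}\frac u{u^2-s_l(X_t)^2}.$$
Put $e_t=\sqrt t(\sqrt n+\sqrt k)+n^{3/8}$, and define
$$\tilde b_t(u)=\frac{|n-k|}{2u}+\sum_{l\le d}\frac u{u^2-\min(s_l(B_t),e_t)^2},\qquad\bar b_t=\mathbb E\tilde b_t .$$

We work in the region $0\le t\le1$, $e_t+c\delta^2\sqrt n\le u\le C\sqrt n$. There, $\tilde b_t(u)$ is $O_\delta(n^{-1/2})$-Lipschitz in the entries of $B_t$. Concentration on a polynomially fine grid shows that, with probability tending to one,
$$\|B_t\|\le e_t\quad\text{and}\quad|\tilde b_t(u)-\bar b_t(u)|\le n^{-1/4}\tag{17}$$
throughout the region. Weyl's inequalities give $s_{l+m}(X_t)\le s_l(B_t)$ and $s_{l+m}(B_t)\le s_l(X_t)$. So whenever (17) holds,
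$$|b_t(u)-\bar b_t(u)|\le\frac{2m}{u-e_t}+n^{-1/4}.\tag{18}$$

Let $b_t^*$ be the same force computed from the Marchenko-Pastur law. Uniformly in the region, $\bar b_t=b_t^*+o(\sqrt n)$ and $\partial_u\bar b_t=\partial_ub_t^*+o(1)$. For $a^4>t^2nk$, the Stieltjes transform of that law gives
$$2Yb_t^*(Y)=n+k+\frac{2tnk}{a^2}\quad\text{when}\quad Y^2=\frac{(a^2+tn)(a^2+tk)}{a^2}.$$
Thus $Y=Y_t(a)$ solves $Y'=b_t^*(Y)$ with $Y_0=a$. Writing $\alpha=a^2/\sqrt{nk}$, we have
$$Y^2-t(\sqrt n+\sqrt k)^2=\frac{nk}{a^2}(\alpha-t)^2,\qquad\partial_aY=\frac aY\cdot\frac{\alpha^2-t^2}{\alpha^2},$$
$$\partial_ub_t^*(Y)=\partial_t\log\partial_aY\le-c-\frac{2t}{\alpha^2-t^2}.$$

The relevant $a$ satisfy $1+c\delta\le\alpha\le\alpha_*$, where $\alpha_*=(\kappa-1)\sqrt{n/k}$. Set $g(t)=\alpha_*^2-t^2$, so that $g(t)\asymp\delta+1-t$. Let $\bar Y_t(a)$ be the flow of $\bar b$. By Gronwall's inequality, $\bar Y=Y+o(\sqrt n)$ and $\partial_a\bar Y=(1+o(1))\partial_aY$. For $u$ within $n^{3/8}$ of $\bar Y_t(a)$, we conclude that
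$$u-e_t\ge cg^2\sqrt n,\qquad\partial_a\bar Y\ge cg,\qquad\partial_u\bar b_t(u)\le g'/g.\tag{19}$$

*Step 3: times $0\le t\le1$.* Now put $y_i(t)=\bar Y_t(a_i)$. Let $\sigma$ be the first time at which (17) fails or $\|v\|>n^{3/8}$. By (19), $y_i^2-y_{i+1}^2\ge cgn\Delta$, so (15) gives $\|\Phi(y)\|^2\le Cm\delta/g^2$. Before time $\sigma$, (18) and (19) give
$$|b_t(x_i)-\bar b_t(x_i)|\le C\delta^{3/2}/g^2\le C\sqrt\delta/g .$$
By (3) and the last bound in (19), the drift of $\|v\|^2$ is therefore at most
$$\frac{2g'}g\|v\|^2+\frac{C\sqrt{m\delta}}g\|v\|+m\le\Big(\frac{2g'}g+\frac\delta{g^2}\Big)\|v\|^2+Cm .$$

The process $N_t=\|v\|^2/g^2$ thus has drift at most $(\delta N_t+Cm)/g^2$. Since $\int_0^1g^{-2}\le C/\delta$, Gronwall's inequality and (16) give $\mathbb EN_{\min(1,\sigma)}\le Cm/\delta$. As $m=O(\sqrt n)$, Markov's inequality and (17) imply that $\mathbb P(\sigma\le1)\to0$. Because $g(1)\asymp\delta$, with probability at least $\frac12$ we have
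$$\|x(1)-y(1)\|^2\le C_4m\delta,\tag{20}$$
where $C_4$ does not depend on $K$.

*Step 4: decoding.* The coordinate $y_i(1)$ depends on $\omega$ only through $\omega_i$. By (19), flipping that bit moves it by at least $c\delta\sqrt n\,\Delta=cK\sqrt\delta$. The Gilbert-Varshamov bound supplies $2^{m/8}$ strings at pairwise Hamming distance at least $m/8$. Their vectors $y(1)$ have squared distances at least $cK^2m\delta$.

For a large constant $K$, the corresponding events (20) are disjoint. Then (14) gives $\Gamma_n\ge cm-1$, which completes the proof of Theorem 1(b). □

### Comparison with two-part codes

The direct way to adapt is to transmit a rounded spectrum first. A bounded sorted vector can be described to $\ell_2$ accuracy $h$ with $O(\sqrt k/h)$ nats, and the rounding adds $O(nh^2)$ to the redundancy. Balancing the two terms gives only $\Gamma_n=O(n^{2/3})$, with no sign of a threshold. That argument would apply equally if the eigenvectors were known. The improvement in Theorem 1 comes from the repulsion between sample eigenvalues, which erases fine features of the spectrum wherever the eigenvalues are dense.

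The exponent $3/2$ has a simple heuristic reading. A lone eigenvalue at $\kappa_c+\delta$ can be located to accuracy $(\delta n)^{-1/2}$ [5]. There are then about $\delta^{3/2}\sqrt n$ distinguishable positions above the threshold, and the theorem says that each is worth a constant number of bits.

## V. Conclusion

For Gaussian vectors whose dimension is proportional to their number, the $k$ eigenvalues of the covariance are far cheaper to learn than $k$ ordinary parameters. Their cost is $\Theta(\log^2n)$ when the condition number is too small to allow outliers. It is $\Theta(\sqrt n)$ when outliers are allowed, with a coefficient that vanishes like $(\kappa-\kappa_c)^{3/2}$ at the threshold.

At $\kappa=\kappa_c$ we have shown only that the cost lies between $\Omega(\log^2n)$ and $o(\sqrt n)$. Its order there, the leading constants on either side, and an efficient substitute for $q_n^*$ remain open.
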